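# Optimal Stability and Sample Complexity of Multi-Scale Diffusion Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-scale diffusion distances represent data by the square roots of densities propagated over many time scales. Their guarantees presuppose that the densities computed from the data are accurate at all of these scales. We establish this without assumptions on dimension, curvature or spectral gap. First, changing the weights of any $n$-vertex graph by factors $1\pm\eta$ moves every heat kernel by $O(\eta\sqrt{\log n})$ in Hellinger distance, at all times. Second, if the affinity kernel resolves the data into $M$ cells, the standard diffusion operator built from $n$ samples has expected squared Hellinger error $O(M\log M/n)$ at every time. Both bounds are optimal, the second among all estimators, and both are attained on trees. Consequently, the hyperbolic diffusion distance can be estimated at this rate, however many scales it uses.

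## 1. Introduction

Many data sets, from cell lineages to taxonomies, are organized as hierarchies rather than as smooth manifolds. Diffusion geometry (Coifman & Lafon, 2006) studies data through a random walk on the observations, and compares two points through the densities propagated from them. Leeb & Coifman (2016) showed that summing these comparisons over dyadic times can reproduce a power of the underlying metric. Lin et al. (2023) brought this idea to hierarchical data. Their hyperbolic diffusion distance (HDD) places the square roots of the densities in a product of hyperbolic spaces. It has since been used to build Wasserstein distances over latent feature trees (Lin et al., 2024).

These methods rest on a premise: the computed densities are close to those of the underlying space at every time scale in use. Lin et al. (2023) assume it, citing results for manifolds. The existing results are of two kinds. On general spaces, they concern a fixed time or a fixed part of the spectrum (von Luxburg et al., 2008; Coifman & Hirn, 2014). On manifolds and Euclidean domains, they reach the heat semigroup (Dunson et al., 2021; Bungert et al., 2024; Cheng & Wu, 2026), with constants that depend on the geometry and a bandwidth far above the connectivity scale.

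Neither kind suits a hierarchy. Trees can have exponential volume growth and bottlenecks at every level, so their coarse levels appear only at very long times. There is also reason to doubt the premise. Using trees, Hermon & Peres (2018) showed that multiplying edge weights by $1+o(1)$ can change the order of the mixing time.

In this paper, we show that the premise holds regardless of the geometry, and we determine the optimal error. Errors accumulate with the entropy that the walk produces, rather than with its number of steps. This entropy is at most logarithmic.

Our argument has four steps. First, we pair each crossing of an edge with the return crossing, which cancels most of the error. Second, we bound what remains by the entropy production. Third, we use the same pairing to prove that every reversible walk is regular in time. Last, we exchange the sample for the population on odd and even steps separately, which turns the sampling error into two perturbations of edge weights.

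We make three contributions. First, we prove a stability theorem for arbitrary weighted graphs that is uniform in time. Second, we prove a sampling theorem that applies on arbitrary metric spaces, with arbitrarily severe bottlenecks. Third, we prove matching lower bounds, which show that hierarchies are a worst case for both problems.

## 2. Background

**Diffusion Operators.** Let $W$ be a symmetric nonnegative matrix with positive row sums $\pi(a)$, and let $D=\operatorname{diag}(\pi)$. The diffusion operator is $P=D^{-1}W$, and its continuous-time version is $Q_t=e^{t(P-I)}$. For graphs one also uses $e^{-tL}$, where $L=D-W$. The rows of these matrices are the propagated densities. For data, $W$ is usually first replaced by $D^{-\rho}WD^{-\rho}$ with $\rho\in[0,1]$. Lin et al. (2023) take $\rho=1$.

**Hellinger Distance.** For finite measures, $H(\nu,\nu')=\|\sqrt{d\nu}-\sqrt{d\nu'}\|_2$. For probability measures it dominates the total variation distance.

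**Hyperbolic Diffusion Distance.** Given $0<\alpha<1$ and times $t_0,t_1,\dots$, usually dyadic, set
$$d_{\rm HDD}(x,x')=\sum_{k}2\sinh^{-1}\!\Big(2^{1-k\alpha}\,H\big(Q_{t_k}(x,\cdot),Q_{t_k}(x',\cdot)\big)\Big).\tag{1}$$
We use $Q_t$ at non-integer times because fractional powers of $P$ need not be stochastic.

## 3. Problem Formulation

In the *graph* setting, we observe weights with small relative errors. The goal is to bound the resulting error in all propagated densities.

In the *sampling* setting, we observe independent points $x_1,\dots,x_n$ from a standard probability space $(\mathcal X,\mu)$. We assume that $\mu$ has no atoms, which can be arranged by attaching a uniform label to each point. The affinity is a symmetric measurable function $w:\mathcal X^2\to[0,1]$ with $w(x,x)=1$. The population operator is defined by
$$q(x)=\int w(x,y)\,\mu(dy),\quad m=q^{-\rho}\mu,\quad d(x)=\int w(x,y)\,m(dy),\quad P(x,dy)=\frac{w(x,y)\,m(dy)}{d(x)}.$$
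It is reversible for $\pi=d\cdot m$. A hat denotes the same object built from $\hat\mu=\frac1n\sum_l\delta_{x_l}$. On the sample, $\hat P$ is exactly the matrix of Section 2.

Write $Q_t(x,dy)=e^{-t}\delta_x(dy)+p_t(x,y)\mu(dy)$, where $p_t$ is defined pointwise by the exponential series. We compare the computed and the true density vectors,
$$\hat\phi_i^t(l)=\hat Q_t(x_i,\{x_l\}),\qquad \phi_i^t(l)=e^{-t}1_{l=i}+p_t(x_i,x_l)/n.$$
Our only assumption concerns the scale of the kernel.

**Definition 1.** The pair $(\mu,w)$ has *resolution* $M\ge3$ if $\mathcal X$ can be partitioned into measurable cells of mass at least $1/M$ such that $w(x,y)\le\Lambda\,w(x',y)$ for all $y$, whenever $x$ and $x'$ share a cell.

Here $\Lambda\geq 1$ is fixed. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\Lambda$.

*Metric spaces.* Let $w=\exp(-\psi(d_{\mathcal X}/r))$, where $\psi\ge0$ is $1$-Lipschitz and $\psi(0)=0$. This includes the Laplace and Cauchy kernels. If every ball of radius $r$ has mass at least $1/M$, the resolution is $M$ with $\Lambda=e^4$. Indeed, the Voronoi cells of a maximal set with mutual distances exceeding $2r$ contain such balls and have diameter at most $4r$.

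*Trees.* Take a metric tree of total length $\ell\ge r$, sampled with density at least $a/\ell$. Then $M=O(\ell/(ar))$, whatever its depth, degrees and edge lengths. The same holds if the kernel uses the ambient distance of any $1$-Lipschitz image of the tree.

*Gaussian kernels.* The kernel $\max\{e^{-d_{\mathcal X}^2/\epsilon},n^{-b}\}$ has the above form with $r=\frac12\sqrt{\epsilon/(b\log n)}$. If $M\le n$ and $b>7$, the one-step densities are $O(n^2)$, and the floor $n^{-b}$ changes them by $O(n^{4-b})$. By telescoping, our bounds therefore hold without the floor for $t\le n^{b-7}$.

## 4. Stability of Diffusion Densities

If each step of a walk is perturbed by $\eta$, the law of a trajectory of length $t$ can move by about $\eta\sqrt t$. Its endpoint is far less sensitive. A perturbed weight affects both directions of an edge equally, so it matters mainly where the walk is out of equilibrium. The next theorem makes this precise.

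**Theorem 1.** *Let $W,W'$ be symmetric nonnegative $n\times n$ matrices with positive row sums and $|W'-W|\le\eta W$ entrywise, where $\eta\le\frac12$. Put $h=\log\big(3\sum_a\pi(a)/\min_a\pi(a)\big)$. For every vertex $x$ and every $t\ge0$,*
$$H\big(Q_t(x,\cdot),Q'_t(x,\cdot)\big)\le C\eta\sqrt h,\qquad H\big(e^{-tL}(x,\cdot),e^{-tL'}(x,\cdot)\big)\le C\eta\sqrt{\log 3n}.$$
*For integer powers $P^t$, the bound is $C\eta\sqrt{h\log 2h}$.*

In particular, perturbations of size $o(1/\sqrt{\log n})$ leave the whole continuous-time mixing profile of an unweighted graph asymptotically unchanged, however slowly it mixes. The proof is in Appendix B.

## 5. Sample Complexity

We now state the main result.

**Theorem 2.** *Suppose that $(\mu,w)$ has resolution $M$. For every $i$ and every $t\ge0$,*
$$\mathbb E\big[H^2(\hat\phi_i^t,\phi_i^t)\,\big|\,x_i\big]\le C\,\frac{M\log M}{n}.\tag{2}$$
*If $n\ge CM\log n$ and $n\geq2$, then with probability at least $1-n^{-2}$,*
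$$\max_i\ \sup_{t\ge0}H^2(\hat\phi_i^t,\phi_i^t)\le C\,\frac{M\log M\,\log n}{n}.\tag{3}$$
*Both bounds hold for integer powers of $\hat P$ and $P$, with an extra factor $\log\log M$.*

The bound (2) is small once $n\gg M\log M$, which is the sample size needed just to visit $M$ cells of equal mass. For the Gaussian kernel on a compact manifold of dimension $k$, with density bounded below, this reads $n\epsilon^{k/2}\gg(\log n)^{1+k/2}$. That is the connectivity threshold up to logarithms.

**Corollary 1.** *Let $\hat d_{\rm HDD}$ and $d_{\rm HDD}$ be given by (1) for $\hat P$ and $P$. For any finite or infinite sequence of times and any $i\ne i'$,*
$$\mathbb E\,\big|\hat d_{\rm HDD}(x_i,x_{i'})-d_{\rm HDD}(x_i,x_{i'})\big|^2\le C\,\frac{M\log M}{\alpha^2 n}.$$

The logarithms in Theorem 1 and in (2) are necessary.

**Theorem 3.** *Let $M$ be sufficiently large.*

*(a) For every $\eta\le\frac12$, there are two weightings of a tree on at most $M$ vertices with $|W'-W|\le\eta W$, a vertex $x$ and a time $t$ such that*
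$$H\big(e^{-tL}(x,\cdot),e^{-tL'}(x,\cdot)\big)\ge c\min\{1,\eta\sqrt{\log M}\}.$$

*(b) For every $n\ge M\log M$ and $\rho\in[0,1]$, there are a kernel $w$, a point $x$, a time $t$ and a finite family of measures $\mu$ with the following properties. Each $(\mu,w)$ has resolution $M$ with $\Lambda=2$, and its cells are the vertices of a tree. Every estimator $\tilde\phi\in\mathbb R_+^n$ computed from the sample satisfies*
$$\max_\mu\ \mathbb E\big[H^2(\tilde\phi,\phi_1^t)\,\big|\,x_1=x\big]\ge c\,\frac{M\log M}{n}.$$

The proofs are in Appendices C and D.

We close this section with two remarks on earlier ideas. First, bounding a perturbation by a dissipation is a known principle. It appears for Fokker–Planck equations in Bogachev et al. (2016), and for steady states of jump processes in Ptaszyński et al. (2024) and Kwon et al. (2024). The $e^{-tL}$ case of Theorem 1 is close to these works. The additional difficulties here are that the stationary measure changes, and that the sample and population walks are mutually singular.

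Second, several tools are borrowed. Lemma A.1 is the entropy increment argument used, for example, by Benjamini et al. (2015). Lemma B.2 is a discrete Hellinger counterpart of the analyticity estimate of Liskevich & Perelmuter (1995). Step 3 of Proposition C.3 is in the spirit of Fefferman et al. (1991). Theorem 3 exploits the sensitivity of harmonic measure on trees, as do Benjamini (1991), Ding & Peres (2013) and Hermon & Peres (2018).

## 6. Conclusion

We showed that diffusion densities are stable and can be learned at all time scales, at optimal rates that involve no geometric quantity other than the resolution.

Our results compare the sample with the population operator at the same bandwidth. They do not treat the deterministic limit of vanishing bandwidth, or the relation between the population HDD and a given tree metric. Kernels with a sharp cutoff are generally outside Definition 1. We do not know whether the factor $\log n$ in (3), or the iterated logarithm for integer powers, can be removed.

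## References

- Benjamini, I. Instability of the Liouville property for quasi-isometric graphs and manifolds of polynomial volume growth. *J. Theoret. Probab.*, 1991.
- Benjamini, I., Duminil-Copin, H., Kozma, G., Yadin, A. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- Bogachev, V., Röckner, M., Shaposhnikov, S. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.*, 2016.
- Bungert, L., Calder, J., Mihailescu, M., Houssou, K., Yuan, A. Convergence rates for Poisson learning to a Poisson equation with measure data. arXiv:2407.06783, 2024.
- Cheng, X., Wu, N. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383, 2026.
- Coifman, R., Hirn, M. Diffusion maps for changing data. *Appl. Comput. Harmon. Anal.*, 2014.
- Coifman, R., Lafon, S. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 2006.
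- Ding, J., Peres, Y. Sensitivity of mixing times. *Electron. Commun. Probab.*, 2013.
- Dunson, D., Wu, H.-T., Wu, N. Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples. *Appl. Comput. Harmon. Anal.*, 2021.
- Fefferman, R., Kenig, C., Pipher, J. The theory of weights and the Dirichlet problem for elliptic equations. *Ann. of Math.*, 1991.
- Hermon, J., Peres, Y. On sensitivity of mixing times and cutoff. *Electron. J. Probab.*, 2018.
- Kwon, E., Chun, H.-M., Park, H., Lee, J. S. Fluctuation-response inequalities for kinetic and entropic perturbations. arXiv:2411.18108, 2024.
- Leeb, W., Coifman, R. Hölder–Lipschitz norms and their duals on spaces with semigroups, with applications to earth mover's distance. *J. Fourier Anal. Appl.*, 2016.
- Lin, Y.-W. E., Coifman, R., Mishne, G., Talmon, R. Hyperbolic diffusion embedding and distance for hierarchical representation learning. *ICML*, 2023.
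- Lin, Y.-W. E., Coifman, R., Mishne, G., Talmon, R. Tree-Wasserstein distance for high dimensional data with a latent feature hierarchy. arXiv:2410.21107, 2024.
- Liskevich, V., Perelmuter, M. Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.*, 1995.
- Ptaszyński, K., Aslyamov, T., Esposito, M. Dissipation bounds precision of current response to kinetic perturbations. arXiv:2406.08361, 2024.
- von Luxburg, U., Belkin, M., Bousquet, O. Consistency of spectral clustering. *Ann. Statist.*, 2008.

## A. Additional Background

We write $\nu g=\int g\,d\nu$, and use three standard facts about finite measures.

- **(H1)** $H$ is a metric that contracts under Markov kernels, and $H^2$ is jointly convex.
- **(H2)** $|\nu g-\nu'g|\le H(\nu,\nu')\big(\sqrt{\nu g^2}+\sqrt{\nu'g^2}\big)$.
- **(H3)** If $|\nu g-\nu'g|\le\delta\big(\sqrt{\nu g^2+\nu'g^2}+\delta\big)$ whenever $|g|\le1$, then $H(\nu,\nu')\le2\delta$.

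For (H3), take $g=d(\nu-\nu')/d(\nu+\nu')$, so that $\nu g-\nu'g=\nu g^2+\nu'g^2\ge H^2(\nu,\nu')$.

Let $P$ be reversible for a finite measure $\pi$. If $\nu$ has $\pi$-density $u$, then $\nu P$ has density $Pu$. We say that $P$ has *budget* $h\ge1$ if every $P(x,\cdot)$ has density at most $e^h/\pi(\mathcal X)$. A *mixture* is a convex combination of the powers $P^j$, $j\ge0$. For example, $Q_t$ is a mixture.

**Lemma A.1.** *Let $u_0\le e^h/\pi(\mathcal X)$ be a probability density and let $u_s=P^su_0$. Then*
$$\sum_{s\ge0}\iint\big(\sqrt{u_s(a)}-\sqrt{u_{s+1}(b)}\big)^2\,\pi(da)P(a,db)\le h.$$

*Proof.* We have $(\sqrt y-\sqrt z)^2\le y\log(y/z)-y+z$. Hence term $s$ is at most $E_s-E_{s+1}$, where $E_s=\int u_s\log(\pi(\mathcal X)u_s)\,d\pi$. Finally, $E_0\le h$ and $E_s\ge0$. ∎

## B. Stability Analysis: Proof of Theorem 1

### B.1 Pairing Opposite Crossings

For a sequence of functions, write $\nabla f_s(a,b)=f_{s+1}(b)-f_s(a)$. In an integral over pairs $(a,b)$, a function of one variable is evaluated at $a$.

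**Lemma B.1.** *Let $\gamma$ be a finite symmetric measure on $\mathcal X^2$ with marginal $\pi$. Let $\theta$ be bounded and symmetric, and put $\langle F\rangle=\int\theta^2F\,d\gamma$. Let $u_s\ge0$, $f_s$ and $G_s\ge f_s^2$ be bounded functions indexed by an integer interval $[s_0,s_1]\subseteq[0,T]$. With all sums taken over the indices for which their terms are defined, set*
$$\mathcal I=\sum_s\int\theta\,u_s\nabla f_s\,d\gamma,\qquad V=\sum_s\int u_s(\nabla f_s)^2d\gamma,\qquad\mathcal G=\max_s\int u_sG_s\,d\pi.$$
*Then $|\mathcal I|\lesssim\sqrt A\,(\sqrt V+\sqrt{\mathcal G})$ in each of the following cases.*

*(a) $A=\sum_s\langle u_s\rangle$.*

*(b) We have $|f_{s+2}-f_s|\le\delta(\sqrt{G_s}+\sqrt{G_{s+2}})$ for $s<T/2$, and*
$$A=\max_s\langle u_s\rangle+\sum_s\big\langle(\nabla\sqrt{u}_s)^2\big\rangle+\delta^2T\sum_s\langle u_s\rangle+T\sum_{s\ge T/2}\big\langle(\sqrt{u_{s+2}}-\sqrt{u_s})^2\big\rangle.$$

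*Proof.* Case (a) is the Cauchy–Schwarz inequality. In case (b), call the four terms $A_0,\dots,A_3$.

Let $z_s=a$ for even $s$ and $z_s=b$ for odd $s$. By symmetry, every integral above is unchanged when $(a,b)$ is replaced by $(z_s,z_{s+1})$. Put
$$U_s=u_s(z_s),\qquad F_s=f_s(z_s),\qquad D_s=\big|\sqrt{U_{s+1}}-\sqrt{U_s}\big|.$$
Let $\beta_s=\min\{U_s,U_{s+1},U_{s+2}\}$ for $s_0\le s\le s_1-2$, and $\beta_s=0$ otherwise. With $r_s=U_s-\frac12(\beta_{s-1}+\beta_s)$,
$$\mathcal I=\int\theta\sum_sr_s(F_{s+1}-F_s)\,d\gamma+\frac12\int\theta\sum_s\beta_s(F_{s+2}-F_s)\,d\gamma.\tag{4}$$

We always have $0\le r_s\le U_s$. Except at the first and last index, we also have $r_s\le2\sqrt{U_s}(D_{s-1}+D_s+D_{s+1})$. By Cauchy–Schwarz, the first integral in (4) is therefore $O(\sqrt{(A_0+A_1)V})$.

In the second integral, consider $s<T/2$. Since $\beta_s\le\min\{U_s,U_{s+2}\}$, term $s$ is at most $2\delta\sqrt{\langle u_s\rangle\mathcal G}$ in absolute value. These terms sum to at most $2\sqrt{A_2\mathcal G}$.

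For $s\ge T/2$, sum by parts. There are at most four boundary terms. Each is bounded by some $U_j|F_j|$, so it contributes at most $\sqrt{A_0\mathcal G}$. The other terms are $(\beta_{s-2}-\beta_s)F_s$ with $s-2\ge T/2$, and
$$|\beta_{s-2}-\beta_s|\le2\sqrt{U_s}\max_{s-2\le j\le s}\big|\sqrt{U_{j+2}}-\sqrt{U_j}\big|.$$
Since $\int U_sF_s^2\,d\gamma\le\mathcal G$, Cauchy–Schwarz bounds their contribution by $O(\sqrt{A_3\mathcal G})$. ∎

Suppose that $\gamma=\pi(da)P(a,db)$, $u_{s+1}=Pu_s$ and $f_s=Pf_{s+1}$. Then $V$ telescopes, and
$$V\le\int u_{s_1}f_{s_1}^2\,d\pi\le\mathcal G.\tag{5}$$

### B.2 Regularity in Time

For a mixture $J$ and an integer $t\geq0$, let $\tau_J(t)=\sup_xH(\delta_xP^tJ,\delta_xP^{t+2}J)$. It is nonincreasing in $t$ by (H1).

**Lemma B.2.** *Let $P$ have budget $h$. Then $\tau_J(t)\le C\sqrt h/t$ if either $J=Q_h$ and $t\ge1$, or $J=I$ and $t\ge Ch\log2h$.*

*Proof.* We first show that, for every integer $\ell\ge1$,
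$$\tau_J(t+\ell)\le C_0\Big(\frac{\sqrt h}{\ell}+\sqrt{\frac h\ell}\;\tau_J(t)\Big).\tag{6}$$
Fix $x$ and a bounded $g$. Let $\nu=\delta_xP^{t+\ell+2}J$ and $\nu'=\delta_xP^{t+\ell}J$. For $0\le s\le\ell+1$, let $u_s$ be the density of $\delta_xP^{s+1}$, and put
$$f_s=P^{t+\ell+1-s}Jg,\qquad G_s=P^{t+\ell+1-s}Jg^2.$$
Use the notation of the preceding proof with $\theta=1$ and $\gamma=\pi(da)P(a,db)$. Then
$$\ell(\nu'g-\nu g)=\int\sum_{s<\ell}\beta_s(F_{s+2}-F_s)\,d\gamma+\int\sum_{s<\ell}(U_s-\beta_s)(F_{s+2}-F_s)\,d\gamma.$$
Here $\mathcal I=0$, because $f_s=Pf_{s+1}$. By (4), (5) and Lemma A.1, the first integral is thus $O(\sqrt{h\,\nu g^2})$.

For the second, use $U_s-\beta_s\le2\sqrt{U_s}(D_s+D_{s+1})$. By (H2), $|f_{s+2}-f_s|\le\tau_J(t)(\sqrt{G_s}+\sqrt{G_{s+2}})$. Also, $\int u_sG_s\,d\pi=\nu g^2$ and $\int u_sG_{s+2}\,d\pi=\nu'g^2$. Cauchy–Schwarz and Lemma A.1 bound the second integral by $C\sqrt{h\ell}\,\tau_J(t)\sqrt{\nu g^2+\nu'g^2}$. Now (H3) gives (6).

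Suppose that $\tau_J(t_0)\lesssim h^{-1/2}$, and let $\ell\ge h$. Two applications of (6) give $\tau_J(t_0+\ell)\lesssim\ell^{-1/2}$ and then $\tau_J(t_0+2\ell)\lesssim\sqrt h/\ell$. It remains to find $t_0$.

For $J=Q_h$, let $N$ be Poisson with mean $h$. The squared Hellinger distance between the laws of $N$ and $N+1$ is at most $\mathbb E(N/h-1)^2=1/h$. Thus $\tau_J(0)\le2/\sqrt h$. We may take $t_0=0$, and monotonicity covers $t\lesssim h$.

For $J=I$, use (6) with $\ell=\lceil4C_0^2h\rceil$ to get $\tau_I(t+\ell)\le Ch^{-1/2}+\frac12\tau_I(t)$. Iterating gives $t_0=O(h\log2h)$. ∎

### B.3 Proof of Theorem 1

Interpolate by $W_\lambda=W+\lambda(W'-W)$, and let a dot denote the derivative in $\lambda\in[0,1]$. Take $\gamma=W_\lambda$ and $\theta=\dot W_\lambda/W_\lambda$ on its support, so that $|\theta|\le2\eta$. For each $\lambda$, every probability vector has density at most $e^h/\pi(\mathcal X)$. Differentiating the normalization gives
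$$\dot Pf(a)=\sum_bP(a,b)\,\theta(a,b)\big(f(b)-Pf(a)\big).$$
Hence, for fixed $\nu$ and $f$, the derivative of $\nu P^Tf$ equals $\mathcal I$, with $u_s$ the density of $\nu P^s$ and $f_s=P^{T-s}f$.

By Lemma B.1(a) and (5), with $G_s=P^{T-s}f^2$, this derivative is $O(\eta\sqrt{T\,\nu P^Tf^2})$. Averaging over $T$ with Cauchy–Schwarz gives
$$|\nu\dot Q_tf|\lesssim\eta\sqrt{t\;\nu Q_tf^2}.\tag{7}$$

Now let $K=JP^TJ$ with $J=Q_h$. We claim that
$$|\dot Kg(x)|\lesssim\eta\sqrt{h\,Kg^2(x)}.\tag{8}$$
The derivatives of the two outer factors are covered by (7) and Jensen's inequality. For the middle factor, take $\nu=\delta_xJ$, $f=Jg$ and $G_s=P^{T-s}Jg^2$. Then $V\le\mathcal G=Kg^2(x)$. For $T<12$, use case (a) of Lemma B.1. Otherwise, (H2) and Lemma B.2 allow $\delta\lesssim\sqrt h/T$ in case (b). Lemmas A.1 and B.2 then bound each of the four terms of $A$ by $C\eta^2h$. This proves (8).

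For $t\ge2h$, the kernel $Q_t=JQ_{t-2h}J$ is an average of such kernels $K$, so it satisfies (8). For $t<2h$, it satisfies (8) by (7). The support of $Q_t(x,\cdot)$ does not depend on $\lambda$. Taking $g=\dot Q_t(x,\cdot)/Q_t(x,\cdot)$ on it gives $\|\partial_\lambda\sqrt{Q_t(x,\cdot)}\|_2\lesssim\eta\sqrt h$. Integration over $\lambda$ proves the first bound.

For $P^T$, use case (a) if $T\le Ch\log2h$, and case (b) with $J=I$ otherwise.

For $e^{-tL}$, add loops to $W$ and $W'$ so that all row sums equal $\Delta=3\max_a\pi(a)$. The hypothesis is preserved, $h$ becomes $\log3n$, and $e^{-tL}=Q_{\Delta t}$. ∎

## C. Sampling Analysis: Proof of Theorem 2

### C.1 Local Sampling Errors

Throughout, we condition on $x_i=x$. Put $\kappa=n/M$ and $h=4\log(2\Lambda M)$, and assume for now that $\kappa\ge C\log M$. Let $\Omega$ be the event that $\frac12\mu(B)\le\hat\mu(B)\le2\mu(B)$ for every cell $B$. Chernoff's bound gives $\mathbb P(\Omega^c)\le2Me^{-c\kappa}$.

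Call a nonnegative function of one or more points *regular* if moving a point within its cell changes the value by at most a constant factor. The functions $w,q,d,\hat q,\hat d$ are regular. So are $PF$ and $\hat PF$ for every $F\ge0$, with factor $\Lambda^2$.

On $\Omega$, every regular function has comparable integrals against $\mu$ and $\hat\mu$. Hence $\hat q\asymp q$ and $\hat d\asymp d$ there, and the following rule holds.

**(R)** In the integral of a regular function, $m$ and $\hat m$ can be exchanged at the cost of a constant factor.

Since $w\ge1/\Lambda$ within a cell, $q,d,\hat q,\hat d$ are at least $1/(2\Lambda M)$ on $\Omega$. Thus both $P$ and $\hat P$ have budget $h$.

Let $\xi=\hat m-m$ and define the two-step affinity
$$w_2(a,b)=\int\frac{w(a,z)w(z,b)}{d(z)}\,m(dz).$$
Define the symmetric relative errors
$$\theta_1=\frac1{w_2}\int\frac{w(a,z)w(z,b)}{d(z)}\,\xi(dz),\qquad\theta_2=\frac1{w_2}\int\frac{w(a,z)w(z,b)}{\hat d(z)}\,\xi(dz),\qquad\theta_3=\frac{\hat w_2}{w_2}-1,$$
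with value $0$ where $w_2=0$. They are bounded on $\Omega$. Put
$$e(a,b)=\theta_1^2+\theta_2^2+\theta_3^2+\big(\hat d(a)/d(a)-1\big)^2+\big(\hat q(a)/q(a)-1\big)^2.$$
A *local error* is a quantity $Z=\iint e\,d\lambda\,d\lambda'$, where each of $\lambda,\lambda'$ is $\delta_x$, $\mu|_B/\mu(B)$ or $\hat\mu|_B/\mu(B)$ for some cell $B$. There are at most $(2M+1)^2$ local errors. Let $Z_*$ be their maximum.

**Lemma C.1.** *Every local error satisfies $\|Z1_\Omega\|_{L^p}\le Cp/\kappa$ for all $p\ge1$. Consequently, $\mathbb E[Z_*1_\Omega]\le Ch/\kappa$.*

*Proof.* Call a random variable $Y$ *small* if, conditionally on any $r$ sample points, $\|Y1_\Omega\|_{L^p}\le C_r\sqrt{p/\kappa}$ for all $p\ge2$. The bound must be uniform in any points on which $Y$ depends as parameters.

Let $F$ be deterministic and regular with $\mu F=1$. Then $F\le CM$. We use two observations.

First, $\hat\mu F-1$ is small. The conditioned points contribute $O(r/\kappa)$. Bernstein's inequality bounds the $L^p$ norm of the rest by $C(\sqrt{p/\kappa}+p/\kappa)$. For $p>\kappa$, use that $\hat\mu F$ is bounded on $\Omega$.

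Second, if $Y(z)$ is small, then so is $(\int Y^2F\,d\lambda)^{1/2}$ for $\lambda=\mu$ and for $\lambda=\hat\mu$. For $\mu$, this is Minkowski's inequality. For $\hat\mu$, Jensen's inequality bounds the $p$-th power on $\Omega$ by $C^pn^{-1}\sum_lF(x_l)|Y(x_l)|^p$. Now condition on $x_l$ in term $l$.

The first observation shows that $\hat q/q-1$ is small. For any deterministic regular $F$,
$$\xi F=(\hat\mu-\mu)(Fq^{-\rho})+\hat\mu\big(Fq^{-\rho}\,[(q/\hat q)^\rho-1]\big),$$
so $\xi F/mF$ is small by the two observations. This covers $\hat d/d-1$ and $\theta_1$. The differences $\theta_2-\theta_1$ and $\theta_3-\theta_1$ are bounded by averages of $|\hat d/d-1|$ with regular weights, so they are small too.

Applying the second observation in each variable, with $F=1_B/\mu(B)$, shows that $\sqrt Z$ is small. For $Z_*$, take $p\asymp\log M$. ∎

We say that a quantity has *cost* $\ell$ if, on $\Omega$, it is at most $CZ_*+\sum_Z\omega_ZZ$. Here the weights $\omega_Z\ge0$ must sum to $O(\ell)$ and depend on the sample only through $x$.

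Let $\gamma_1=w_2\,m\otimes m=\pi(da)P^2(a,db)$ and $\gamma_2=w_2\,\hat m\otimes\hat m$. Write $\langle F\rangle_j=\int\theta_j^2F\,d\gamma_j$. Suppose that $F$ is regular and depends on the sample only through $x$. Splitting into pairs of cells gives, on $\Omega$,
$$\langle F\rangle_1+\langle F\rangle_2\le\sum_Z\omega_ZZ,\qquad\sum_Z\omega_Z\lesssim\int F\,d\gamma_1,\tag{9}$$
with weights that again depend only on $x$.

### C.2 Exchanging Odd and Even Steps

For $\nu=u\pi$, define the measure $R\nu=u\cdot d\cdot\hat m$ on the sample. Set $R\delta_x=\delta_x$ and extend linearly.

Fix a mixture $K$. For $j\ge-1$, let $v_j$ be the $\pi$-density of $\delta_xKP^{j+2}$. These densities are regular, and $v_{j+1}=Pv_j$. For functions $f_s$ on the sample, put
$$\Pi_s(f)=R(v_{2s}\pi)f_s,\qquad\tilde f_s=\hat Pf_{s+1}.$$
The function $\tilde f_s$ is defined on all of $\mathcal X$.

**Lemma C.2.** *For every $s\ge0$,*
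$$\begin{aligned}\Pi_{s+1}(f)-\Pi_s(f)={}&\int v_{2s}(\hat P^2f_{s+1}-f_s)\,d\hat\pi-\int\theta_2\,v_{2s}\nabla f_s\,d\gamma_2\\&+\int\theta_1\big(v_{2s+1}(b)-v_{2s-1}(a)\big)\tilde f_s(b)\,d\gamma_1.\end{aligned}$$

*Proof.* Introduce the intermediate quantity $\Pi'=\iint w(z,b)v_{2s}(z)\tilde f_s(b)\,\hat m(dz)\,m(db)$. From $v_{2s+2}=Pv_{2s+1}$ and the definition of $\tilde f_s$, we get $\Pi_{s+1}(f)=\int v_{2s+1}\tilde f_s\,\hat d\;dm$. Hence
$$\Pi_{s+1}(f)-\Pi'=\iint w(z,b)\big(v_{2s+1}(b)-v_{2s}(z)\big)\tilde f_s(b)\,\hat m(dz)\,m(db).$$
This integral vanishes when $\hat m$ is replaced by $m$, so we may replace $\hat m$ by $\xi$. The bracket is the $P(z,da)$-average of $v_{2s+1}(b)-v_{2s-1}(a)$. Substituting this gives the third term.

Next,
$$\Pi'-\Pi_s(f)=\iint w(a,z)\,v_{2s}(a)\big(\tilde f_s(z)-f_s(a)\big)\,\hat m(da)\,m(dz).$$
The bracket is the $\hat P(z,db)$-average of $\nabla f_s(a,b)$. Writing $m=\hat m-\xi$ gives the first two terms. ∎

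### C.3 Comparison over Long Times

**Proposition C.3.** *For mixtures $K,J$ and an integer $T\geq0$, the quantity*
$$H^2\Big(R(\delta_xKP^2)\,\hat P^{2T}\hat J,\ \ R(\delta_xKP^{2T+2})\,\hat J\Big)$$
*has cost $T$. It also has cost $h$ if $K=J=Q_h$, or if $K=J=I$ and $T\ge Ch\log h$.*

*Proof.* Work on $\Omega$. We use case (a) of Lemma B.1 for the first claim and case (b) for the second. For the second claim we may assume $T\ge12$.

Fix $|g|\le1$. For $0\le s\le T$, let $\varphi_s=\hat P^{2(T-s)}\hat Jg$ and $G_s=\hat P^{2(T-s)}\hat Jg^2$. Put
$$\mathcal G=\max_s\Pi_s(G),\qquad\mathcal V(f)=\sum_{s<T}\iint v_{2s}(\nabla f_s)^2\,\hat\pi(da)\hat P^2(a,db).$$
Let $f$ be any of the sequences $\varphi,G,\varphi^2,G^2$. Then $f_s^2\le G_s$. Under the hypotheses of the second claim, (H2) and Lemma B.2 for $\hat P$ also give
$$|f_{s+2}-f_s|\le\delta\big(\sqrt{G_s}+\sqrt{G_{s+2}}\big)\quad\text{for }s<T/2+1,\qquad\delta=C\sqrt h/T.$$
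By Jensen's inequality, both properties pass to $\tilde f_s$ and $\tilde G_s=\hat PG_{s+1}$, the latter for $s<T/2$.

*Step 1: the basic estimate.* We show that, for all $0\le s_0\le T$,
$$\Big|\Pi_T(f)-\Pi_{s_0}(f)-\sum_{s_0\le s<T}\int v_{2s}(\hat P^2f_{s+1}-f_s)\,d\hat\pi\Big|\lesssim\sqrt A\,\big(\sqrt{\mathcal V(f)}+\sqrt{\mathcal G}\big).\tag{10}$$
Here $A$ is $Z_*$ plus the two quantities that Lemma B.1 assigns to $(\gamma_2,\theta_2,v_{2s})_{0\le s\le T}$ and $(\gamma_1,\theta_1,v_{2s+1})_{0\le s<T}$. It does not depend on $g$ or $s_0$.

Assume $s_0<T$ and sum Lemma C.2 over $s$. By (R), $\gamma_2\asymp\hat\pi(da)\hat P^2(a,db)$. Thus Lemma B.1 bounds the sum of the $\theta_2$ terms as required. By symmetry, the sum of the $\theta_1$ terms is
$$-\sum_{s=s_0}^{T-2}\int\theta_1v_{2s+1}\nabla\tilde f_s\,d\gamma_1+\int\theta_1v_{2T-1}\tilde f_{T-1}\,d\gamma_1-\int\theta_1v_{2s_0-1}(a)\tilde f_{s_0}(b)\,d\gamma_1.$$
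We have $\int v_{2s+1}\tilde G_s\,d\pi\asymp\Pi_{s+1}(G)\le\mathcal G$. By Cauchy–Schwarz and (9), the last two integrals are $O(\sqrt{Z_*\mathcal G})$. Lemma B.1 handles the remaining sum, provided that
$$\sum_{s\le T-2}\int v_{2s+1}(\nabla\tilde f_s)^2\,d\gamma_1\lesssim\mathcal V(f).\tag{11}$$

To prove (11), bound $(\nabla\tilde f_s)^2$ by the regular function
$$\iint\big(f_{s+2}(b')-f_{s+1}(a')\big)^2\,\hat P(a,da')\hat P(b,db').$$
By (R), we may now replace $\gamma_1$ by $\hat\pi(da)\hat P^2(a,db)$, and $v_{2s+1}$ by $\hat Pv_{2s}$. Let $Y_0,\dots,Y_4$ be a $\hat P$-walk with initial measure $v_{2s}\hat\pi$, and let $Y_2'$ be another step from $Y_1$. Term $s$ becomes the integral of the square of
$$f_{s+2}(Y_4)-f_{s+1}(Y_2')=\nabla f_{s+1}(Y_2,Y_4)+\nabla f_s(Y_0,Y_2)-\nabla f_s(Y_0,Y_2').$$
The density of $Y_2$ is $\hat P^2v_{2s}\asymp v_{2s+2}$. Each of the three squared increments is therefore controlled by a term of $\mathcal V(f)$. This proves (11), and hence (10).

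*Step 2: the cost of $A$.* Each $v_j$ is regular with $\int v_j\,d\gamma_1=1$. By (9), $A$ has cost $T$ in case (a). In case (b), (9) shows that $A_0\lesssim Z_*$, and that $A_2$ has cost $\delta^2T^2\lesssim h$.

For $A_1$ and $A_3$ we need regular majorants. For $j\ge0$, joint convexity gives
$$\big(\sqrt{v_j(a)}-\sqrt{v_{j+2}(b)}\big)^2\le\iint\big(\sqrt{v_{j-1}(a')}-\sqrt{v_{j+1}(b')}\big)^2P(a,da')P(b,db').$$
The right side is regular. Integrate it against $\gamma_1$, and let $z$ be the intermediate point between $a$ and $b$. Connect its two terms by the chain
$$\sqrt{v_{j-1}(a')},\quad\sqrt{v_j(a)},\quad\sqrt{v_{j+1}(z)},\quad\sqrt{v_{j+2}(b)},\quad\sqrt{v_{j+1}(b')}.$$
By reversibility, each of the four squared increments integrates to a term of Lemma A.1. The majorants thus have total integral at most $16h$, summed over $j$. So $A_1$ has cost $h$.

Similarly, $(\sqrt{v_{j+4}}-\sqrt{v_j})^2\le P(\sqrt{v_{j+3}}-\sqrt{v_{j-1}})^2$. This majorant is regular. For $j\ge T$, its integral is at most $4\tau_K(j+1)^2\lesssim h/T^2$, by Lemma B.2 for $P$. So $A_3$ has cost $h$.

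*Step 3: closing the estimate.* Let $f$ be $\varphi$ or $G$, so that $\hat P^2f_{s+1}=f_s$. Apply (10) to $f^2$ with $s_0=0$. The sum on its left side is then exactly $\mathcal V(f)$. Moreover, $\mathcal V(f^2)\le4\mathcal V(f)$ and $\Pi_T(f^2)\le\mathcal G$. Hence
$$\mathcal V(f)\le\mathcal G+C\sqrt A\,\big(\sqrt{\mathcal V(f)}+\sqrt{\mathcal G}\big),$$
which gives $\mathcal V(f)\lesssim\mathcal G+A$. Applying (10) to $f$ itself now yields, for every $s$,
$$|\Pi_T(f)-\Pi_s(f)|\lesssim\sqrt{A\mathcal G}+A.$$
With $f=G$, this gives $\mathcal G\lesssim\Pi_T(G)+A$. With $f=\varphi$, it then gives
$$|\Pi_T(\varphi)-\Pi_0(\varphi)|\lesssim\sqrt A\,\big(\sqrt{\Pi_T(G)}+\sqrt A\big).$$
Here $\Pi_0(\varphi)$ and $\Pi_T(\varphi)$ are the integrals of $g$ against the two measures in the statement, and $\Pi_T(G)$ is the integral of $g^2$ against the second. By (H3), their squared distance is $O(A)$. ∎

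### C.4 Proof of Theorem 2

For mixtures $K,K'$, put $\mathcal D(K;K')=H\big(R(\delta_xK)\hat K',\,R(\delta_xKK')\big)$. By (H1), $\mathcal D^2$ is convex in each argument, and
$$\mathcal D(K;K'K'')\le\mathcal D(K;K')+\mathcal D(KK';K'').$$

*One step.* We claim that $\mathcal D^2(K;P)\lesssim Z_*$ on $\Omega$. By convexity, assume $K=P^j$. For $j=0$, the two measures differ by the factor $d(x)/\hat d(x)$, and the claim follows. For $j\ge1$, they are averages over $y\sim\delta_xP^{j-1}$ of
$$\frac{\hat w_2(y,b)}{d(y)}\,\hat m(db)\qquad\text{and}\qquad\frac{w_2(y,b)}{d(y)}\,\hat m(db).$$
The squared distance between these is at most $d(y)^{-1}\int\theta_3^2(y,b)\,w_2(y,b)\,\hat m(db)$. The law of $y$ is $\delta_x$ or has a regular density. Splitting into cells proves the claim.

*Short times.* For $j\ge2$, write $j=2+2T+r$ with $r\in\{0,1\}$. The one-step bound and the first claim of Proposition C.3 show that $\mathcal D^2(K;P^j)$ has cost $j$. The same is true for $j\le1$. By convexity, $\mathcal D^2(K;Q_t)$ has cost $t$.

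*Long times.* Let $J=Q_h$ and $j=2+2T+r$. Consider the measures
$$\delta_x\hat J\hat P^j\hat J,\qquad R(\delta_xJP^2)\hat P^{2T}\hat J\hat P^r,\qquad R(\delta_xJP^{2T+2})\hat J\hat P^r,\qquad R(\delta_xJP^jJ).$$
The squared distances between consecutive measures have cost $h$. The first and third follow from the short-time bound, and the second from Proposition C.3. So $\mathcal D^2(I;JP^jJ)$ has cost $h$, as it also does for $j\le1$ by the short-time bound.

Since $Q_t=JQ_{t-2h}J$ for $t\ge2h$, it follows that $\mathcal D^2(I;Q_t)$ has cost $h$ for every $t\geq0$. The same argument with $J=I$ shows that $\mathcal D^2(I;P^t)$ has cost $h\log h$.

The density parts of $R(\delta_xQ_t)$ and $\phi_i^t$ differ by the factor $(q/\hat q)^\rho$, so their squared distance is $O(Z_*)$. Therefore $H^2(\hat\phi_i^t,\phi_i^t)$ has cost $h$.

*Probabilities.* By Lemma C.1, the contribution of $\Omega$ to (2) is $O(h/\kappa)$. The density $p_t(x,\cdot)$ is regular, so it is at most $CM$. Thus $\Omega^c$ contributes $O(M^2e^{-c\kappa})=O(1/\kappa)$.

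If instead $\kappa<C\log M$, bound $H^2$ by the sum of the two total masses. Its expectation is at most $2+C/\kappa\lesssim h/\kappa$. This proves (2).

For (3), a quantity of cost $h$ is at most $ChZ_*$ on $\Omega$, and this bound does not involve $t$. Apply Lemma C.1 with $p\asymp\log n$ and Markov's inequality. A union bound over all $i$ and all local errors gives $Z_*\lesssim(\log n)/\kappa$ with the stated probability. Integer powers are treated in the same way, with cost $h\log h$. ∎

### C.5 Proof of Corollary 1

Fix $t$. By Theorem 2, replacing $H(\hat\phi_i^t,\hat\phi_{i'}^t)$ by $H(\phi_i^t,\phi_{i'}^t)$ changes it by $O(\sqrt{M\log M/n})$ in $L^2$.

Let $F=(\sqrt{p_t(x_i,\cdot)}-\sqrt{p_t(x_{i'},\cdot)})^2$, so that $F\le CM$. The population distance is $(2e^{-t}+\mu F)^{1/2}$. Deleting the terms $p_t/n$ from coordinates $i$ and $i'$ changes $H(\phi_i^t,\phi_{i'}^t)$ by $O(\sqrt{M/n})$. It then equals $(2e^{-t}+S)^{1/2}$, where $S=\frac1n\sum_{l\ne i,i'}F(x_l)$.

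If $\mu F=0$, then $S=0$ almost surely. Otherwise, given $x_i$ and $x_{i'}$,
$$\mathbb E\big(\sqrt S-\sqrt{\mu F}\big)^2\le\frac{\mathbb E(S-\mu F)^2}{\mu F}\lesssim\frac Mn.$$
Finally, $\sinh^{-1}$ is $1$-Lipschitz and $\sum_k2^{-k\alpha}\lesssim1/\alpha$. Minkowski's inequality completes the proof. ∎

## D. Lower Bounds on Trees: Proof of Theorem 3

### D.1 A Sensitive Tree

Take a binary tree of large depth $D$, and let $0<\eta\le\frac16$. Assign a sign $\sigma_v$ to each vertex $v$ of depth less than $D$. Give its left and right edges the weights $1+\sigma_v\eta$ and $1-\sigma_v\eta$. To each vertex $b$ of depth $D$, attach $N_0$ leaves by edges of weight $1$. Together with $b$, they form the *star* of $b$.

Run the walk $e^{-tL}$ from the root. Let $\nu_\sigma(b)$ be the probability that it first reaches depth $D$ at $b$. Let $p_\sigma(b)$ be the probability that it lies in the star of $b$ at time $t$.

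The measure $\nu_\sigma$ is given by the unit electric current from the root to depth $D$. The two subtrees below a vertex of depth $j$ are isomorphic as weighted trees. Their common resistance $r_j$ to depth $D$ is independent of $\sigma$, and $r_j\le1/(1-\eta)$. So the current at such a vertex $v$ splits in the proportions
$$\tfrac12(1\pm\sigma_v\eta_j),\qquad\eta_j=\frac{\eta}{1+r_j(1-\eta^2)}\in[\eta/3,\eta].\tag{12}$$
Thus $\nu_\sigma(b)$ is a product of $D$ such factors. In particular, $\nu_\sigma(b)\ge4^{-D}$.

**Lemma D.1.** *There is $t=O(D)$ such that, for all $N_0\ge e^{CD}$ and all $\sigma,\sigma'$,*
$$\big\|(\sqrt{p_\sigma}-\sqrt{p_{\sigma'}})-(\sqrt{\nu_\sigma}-\sqrt{\nu_{\sigma'}})\big\|_2\le\eta\,4^{-D}.$$

*Proof.* Let $S$ be the hitting time of depth $D$. Before $S$, the depth increases at rate $2$ and decreases at rate at most $7/6$. Hence $\mathbb P(S>t)\le e^{-ct}$ for $t\ge8D$.

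Each visit to a vertex $b$ of depth $D$ ends in a jump to its parent with probability at most $2/N_0$. The leaves have holding rate $1$. So the walk leaves its first star before time $t$ with probability at most $2(1+t)/N_0$.

The difference $p_\sigma(b)-\nu_\sigma(b)$ is the expectation of a function of the path up to time $\max\{t,S\}$. This function does not depend on $\sigma$, is bounded by $1$, and vanishes off the two events just considered.

The relative entropy between the path laws for $\sigma$ and $\sigma'$ grows at rate $O(\eta^2)$ per unit time. Since $\mathbb E\max\{t,S\}=O(t)$, the stopped path laws are at Hellinger distance $O(\eta\sqrt t)$. By (H2), we can therefore choose $t=O(D)$ and the constant $C$ so that, with $\zeta=100^{-D}$,
$$|p_\sigma-\nu_\sigma|\le\zeta,\qquad|(p_\sigma-p_{\sigma'})-(\nu_\sigma-\nu_{\sigma'})|\le\eta\zeta.$$

Now use $\sqrt y-\sqrt{y'}=(y-y')/(\sqrt y+\sqrt{y'})$, together with $\nu_\sigma\ge4^{-D}$ and $|\nu_\sigma-\nu_{\sigma'}|\le D\eta$. Each of the $2^D$ coordinates in the statement is $O(D8^D\eta\zeta)$. This suffices for large $D$. ∎

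Given $M$, choose $D\asymp\log M$ and $N_0\ge e^{CD}$ so that the number $N$ of vertices lies in $[M/2,M]$.

### D.2 Proof of Theorem 3

*(a)* Use the construction with $\eta/3$ in place of $\eta$, and compare $\sigma\equiv1$ with $\sigma'\equiv-1$. These weightings satisfy $|W'-W|\le\eta W$. By (12),
$$\|\sqrt{\nu_\sigma}-\sqrt{\nu_{\sigma'}}\|_2^2=2-2\prod_{j<D}\sqrt{1-\eta_j^2}\gtrsim\min\{1,D\eta^2\}.$$
Lemma D.1 and (H1) give the claim.

*(b)* Take $\eta^2=c_0N/n$ with $c_0$ small, so that $\eta\le\frac16$ and $D\eta^2\le1$.

Turn each vertex into an atomless cell of mass $1/N$. Split each cell $v$ of depth less than $D$ into parts $v^+$ and $v^-$. Under $\mu_\sigma$, they carry the fractions $\frac12(1\pm3\sigma_v\eta)$ of its mass.

Set $w=1$ within each cell. For a small $\varepsilon>0$, the part $v^+$ has affinities $\frac43\varepsilon$ and $\frac23\varepsilon$ with the left and right children of $v$. For $v^-$, these values are exchanged. A leaf has affinity $\varepsilon$ with the center of its star. All other affinities vanish. The kernel does not depend on $\sigma$, and the resolution is $M$ with $\Lambda=2$.

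The average affinity between adjacent cells is $\varepsilon$ times the edge weight of Appendix D.1. As $\varepsilon\to0$, we have $q=(1+O(\varepsilon))/N$. Thus each step of $P$ resamples from the current cell, up to an error $O(\varepsilon)$. The cell process, with time accelerated by $1/\varepsilon$, therefore converges to the walk $e^{-tL}$.

Take $x$ in the root cell, use the time $t/\varepsilon$, and let $p_\sigma$ now denote the star probabilities of this walk. For sufficiently small $\varepsilon$, Lemma D.1 holds for them with twice its error.

Let $\psi_v$ be the Haar unit vector on the vertices of depth $D$ below $v$. It is positive below the left child and negative below the right child. Write $\nu_\sigma(v)$ for the mass below $v$, which does not depend on $\sigma_v$. If $v$ has depth $j$, then (12) gives
$$\sqrt{\nu_\sigma}\cdot\psi_v=\sigma_v\sqrt{\nu_\sigma(v)}\;\frac{\sqrt{1+\eta_j}-\sqrt{1-\eta_j}}2\prod_{j<l<D}\frac{\sqrt{1+\eta_l}+\sqrt{1-\eta_l}}2.$$
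The product is bounded below, since $D\eta^2\le1$. Also, $\sqrt{\nu_\sigma(v)}\ge2^{-D}$. By Lemma D.1, flipping $\sigma_v$ therefore changes $\sqrt{p_\sigma}\cdot\psi_v$ by at least $c\eta\sqrt{\nu_\sigma(v)}$.

The same flip changes the law of the sample by $O(n\eta^2/N)$ in relative entropy. For small $c_0$, the total variation distance is thus at most $\frac12$. Any estimate of $\sqrt{p_\sigma}\cdot\psi_v$ then has mean squared error at least $c\eta^2\nu_\sigma(v)$, averaged over the two values of $\sigma_v$.

We now follow Assouad's argument. Average over uniform $\sigma$, and sum over $v$ using Bessel's inequality. The masses $\nu_\sigma(v)$ sum to $1$ at each depth, so every estimator $\tilde p$ satisfies
$$\max_\sigma\mathbb E\|\sqrt{\tilde p}-\sqrt{p_\sigma}\|_2^2\ge c\eta^2D\gtrsim\frac{M\log M}n.\tag{13}$$

Given $\tilde\phi$, let $\tilde p(b)$ and $\bar p(b)$ be the masses that $\tilde\phi$ and $\phi_1^{t/\varepsilon}$ assign to the star of $b$. By (H1),
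$$H(\tilde\phi,\phi_1^{t/\varepsilon})\ge\|\sqrt{\tilde p}-\sqrt{\bar p}\|_2.$$
The density $p_{t/\varepsilon}(x,\cdot)$ is regular, so its suprema over the cells sum to $O(M)$. The variance calculation of Appendix C.5, applied to each star, gives $\mathbb E\|\sqrt{\bar p}-\sqrt{p_\sigma}\|_2^2\lesssim M/n$. For large $M$ this is negligible compared with (13), and the triangle inequality completes the proof. ∎
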